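# Secure and Private Source Coding with Unlimited Reuse of the Remote Source and Private Key

Claude

*Autonomous unpublished manuscript*

**Abstract**—The secure and private source coding problem of Günlü, Schaefer, Boche, and Poor is studied when one remote source is measured and encoded arbitrarily many times. In this model, 1) each encoder observes a fresh noisy measurement; 2) one private key serves all encoders and decoders; 3) each decoder receives only its own message; and 4) the eavesdropper receives all messages. For every finite source, if the eavesdropper has no side information, any number of lossless uses is shown to be possible at the storage and secrecy leakage rates of a single use. The exact region under unlimited reuse, including privacy leakage, is established for strictly positive measurement channels when the eavesdropper's side information is absent or sufficiently noisy. Furthermore, the key-storage region of multi-enrollment key agreement is shown not to depend on the number of enrollments. The key capacity was previously known for two enrollments or under a symmetry condition.

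## I. Introduction

Consider an encoder that describes a random sequence over a public link to a decoder with side information [1]. Part of the sequence can be kept from an eavesdropper by exploiting the side information [2]–[4] or a private key [5], [6]. For biometric and physical identifiers, the encoder input is itself a noisy measurement of a remote source [7]. Günlü, Schaefer, Boche, and Poor [8] combine these features and bound both the *secrecy leakage* about the measurement and the *privacy leakage* about the remote source. Their reason for the second constraint is that the source will be measured again, so one message can compromise later ones. Their model, however, contains one use only. We ask what can be protected when the source is used again and again.

Repeated use has mainly been studied for key agreement, where a use is called an enrollment. In [9], all encoders observe the same noiseless sequence. In [10], the measurements are noisy, but each decoder receives all earlier messages. For separate decoders, linear codes keep each key secret over any number of enrollments if the source satisfies a symmetry condition [11], [12]. Without symmetry, the key capacity is known for two enrollments [12], and inner and outer bounds with storage and privacy constraints are given for two enrollments in [13]. Reusable fuzzy extractors address the same problem under restrictions on the perturbations [14], the eavesdropper's computing power [15], or the structure of the source [16]. The difficulty is that messages computed from different noisy measurements must all reveal essentially the same information, although a general source has no algebraic structure with which to align them.

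We use a symmetry that every memoryless source has: its blocks are exchangeable. Each encoder cuts its measurement into blocks of logarithmic length and sends them without their order. Any number of such messages leaves the order hidden, and the order can be made to carry the whole mutual information between encoder and decoder. Several ingredients have precedents. Hiding a group element underlies the secure sketches in [14], [17], and the position of a published pattern is used as a key in [18]. The rate saved by discarding order is studied in [19], and recovering order from correlated data is the database alignment problem [20], [21].

We characterize the lossless storage-secrecy-privacy region under unlimited reuse of the source and key when the measurements are noisy and the eavesdropper's side information is weak, and we bound it for arbitrary side information. The converse rests on a new entropy inequality, which shows that the messages of *any* reliable codes, the key, and one unused measurement eventually determine the remote source. We also solve the multi-enrollment key-storage problem for all finite sources and any number of enrollments. Binary sources and channels are evaluated as examples.

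## II. System Model

All alphabets are finite, and logarithms are to the base 2. The remote source $X^n$ is i.i.d. according to $P_X$. For $j\in[1:m]$, encoder $j$ observes a measurement $A_j^n$ of $X^n$ through a memoryless channel $P_{A|X}$; our $A$ is the variable $\widetilde X$ of [8]. A memoryless channel $P_{YZ|X}$ produces $(Y^n,Z^n)$. These $m+1$ channels act independently. The private key $K$ consists of $\lfloor nR_0\rfloor$ uniform bits that are independent of all these sequences.

Encoder $j$ maps $(A_j^n,K)$ to a message $W_j$, possibly using independent local randomness. Decoder $j$ forms an estimate $\widehat A_j^n$ from $(W_j,K,Y^n)$. The eavesdropper (Eve) observes $Z^n$ and $W^m=(W_1,\dots,W_m)$. Giving each decoder its own measurement through $P_{Y|X}$ would change nothing below.

**Definition 1.** A tuple $(R_{\rm w},R_{\rm s},R_\ell)\in\mathbb R^3_{\ge0}$ is achievable for $m$ uses if, for every $\delta>0$, there are $n\ge1$, encoders, and decoders such that for all $j\in[1:m]$

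$$\log|\mathcal W_j|\le n(R_{\rm w}+\delta)\qquad\text{(storage)}\tag{1}$$

$$I(A_j^n;W^m|Z^n)\le n(R_{\rm s}+\delta)\qquad\text{(secrecy)}\tag{2}$$

$$I(X^n;W^m|Z^n)\le n(R_\ell+\delta)\qquad\text{(privacy)}\tag{3}$$

$$\Pr[\widehat A_j^n\ne A_j^n]\le\delta\qquad\text{(reliability).}\tag{4}$$

The set of these tuples is $\mathcal R_m$. The region under *unlimited reuse* is $\mathcal R_\infty=\bigcap_{m\ge1}\mathcal R_m$. ◊

For $m=1$, this is the lossless problem of [8]. Secrecy is imposed on each measurement, as it is on each key in [11], [12]. The joint equivocation of all measurements cannot grow without bound in $m$, since $(W^m,K,Y^n)$ determines them.

We assume throughout that $P_X>0$ and that the distributions $P_{A|X}(\cdot|x)$ are distinct. This loses no generality, because merging source letters with equal distributions changes none of (1)–(4). We call the measurements *noisy* if all entries of $P_{A|X}$ and $P_{Y|X}$ are positive.

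We next define multi-enrollment key agreement, in which $K$ and $Z^n$ are absent. Here the tuples $(A_1,Y_1,\dots,A_m,Y_m)$ are i.i.d. over time and each pair $(A_j,Y_j)$ has distribution $P_{AY}$. Their joint distribution is otherwise arbitrary, so correlated measurement noise is allowed. Encoder $j$ maps $A_j^n$ to a message $W_j$ and a secret key $S_j$. Decoder $j$ estimates $S_j$ from $(W_j,Y_j^n)$.

**Definition 2.** A pair $(R_{\rm k},R_{\rm w})\in\mathbb R^2_{\ge0}$ is achievable for $m$ enrollments if, for every $\delta>0$, there are $n\ge1$, encoders, and decoders such that for all $j$ we have (1) and

$$\Pr[\widehat S_j\ne S_j]\le\delta,\qquad \log|\mathcal S_j|\ge n(R_{\rm k}-\delta),\qquad \log|\mathcal S_j|-H(S_j|W^m)\le\delta.$$

The set of these pairs is $\mathcal K_m$. ◊

The last condition imposes both uniformity and strong secrecy.

## III. Secure and Private Source Coding Regions with Reuse

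### A. Lossless Source Coding

Let $Y'$ be obtained by passing $A$ through the channel $P_{Y|A}$, so that

$$P_{Y'|X}(y|x)=\sum_aP_{A|X}(a|x)P_{Y|A}(y|a).$$

Write $[t]^+=\max\{t,0\}$ and

$$\Delta=R_0+I(A;Y)-I(X;Z),\qquad \kappa=\sup_{V-X-(Y',Z)}\big[I(V;Z)-I(V;Y')\big].$$

Thus $\kappa=0$ means that $Y'$ is less noisy than $Z$ [22] at the given $P_X$. This holds if $Z$ is constant or is a degraded version of $Y'$. The following theorem is proved in Section V.

**Theorem 1.** *If the measurements are noisy and $\kappa=0$, then for every $R_0\ge0$ the region $\mathcal R_\infty$ consists of the tuples with*

$$R_{\rm w}\ge H(A|Y),\qquad R_{\rm s}\ge[H(A|Z)-\Delta]^+,\qquad R_\ell\ge[H(X|Z)-\Delta]^+.\tag{5}$$

*More generally, let $\mathcal Q(t)$ be the set defined by (5) with $t$ in place of $\Delta$. Then*

- *(a) $\mathcal Q([\Delta]^+)\subseteq\mathcal R_\infty$ for all sources and channels;*
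- *(b) $\mathcal R_\infty\subseteq\mathcal Q(\Delta+\kappa)$ if the measurements are noisy;*
- *(c) $\mathcal R_\infty\subseteq\mathcal Q(R_0)$ if the measurements are noisy and $P_{A|X}$ is a stochastically degraded version of $P_{Z|X}$.*

The exact region follows from (a) and (b), since $\kappa=0$ gives $I(X;Z)\le I(X;Y')\le I(A;Y)$ and hence $\Delta\ge0$. Parts (a) and (c) give a second exact case. If there is no key and Eve has one measurement as good as an encoder's, then $\mathcal R_\infty=\mathcal Q(0)$, i.e., everything leaks. We do not determine the region for all other $P_{Z|X}$, and we do not treat lossy reconstruction.

**Corollary 1.** *Suppose $Z$ is constant. For all sources and channels and every $m\ge1$, the projection of $\mathcal R_m$ onto $(R_{\rm w},R_{\rm s})$ is given by*

$$R_{\rm w}\ge H(A|Y),\qquad R_{\rm s}\ge[H(A|Y)-R_0]^+.\tag{6}$$

*If the measurements are noisy, then $\mathcal R_\infty$ is given by (6) and*

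$$R_\ell\ge[H(X)-I(A;Y)-R_0]^+.\tag{7}$$

*Proof:* Only the converse for (6) is not contained in Theorem 1. It follows from Fano's inequality and

$$\log|\mathcal W_1|\ge nH(A|Y)-H(A_1^n|W_1,K,Y^n),$$

$$H(A_1^n|W_1)\le nR_0+nI(A;Y)+H(A_1^n|W_1,K,Y^n).\qquad\blacksquare$$

In this setting, reuse costs nothing in storage or secrecy, and the key need not be renewed. For $R_0=0$, the minimum privacy leakage rate of one use is $I(A;X)-I(A;Y)$ [8]. By (7), *unlimited reuse raises it by exactly $H(X|A)$*.

Some noise assumption is needed for (7). If $Y=X$, Slepian–Wolf codes with rates close to $H(A|X)$ make

$$\frac1nI(X^n;W^m)\le\frac1n\sum_{j}\big[\log|\mathcal W_j|-H(W_j|X^n)\big]$$

arbitrarily small for each $m$, whereas (7) with $R_0=0$ would give $H(X|A)$.

The main step of the converse is the following inequality, proved in Section VI.

**Lemma 1.** *Suppose the measurements are noisy. For every $\beta>0$, there is $c(\beta)<\infty$ such that, for all $n$ and all finite-valued $G$ and $W$ with joint distribution $P_X^nP_{A|X}^nP_{Y|X}^nP_{G|X^n}P_{W|A^n}$,*

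$$H(X^n|A^n,G)\le\beta n+c(\beta)\big[I(X^n;W|G)+H(A^n|W,Y^n)\big].\tag{8}$$

We will take $G$ to be the earlier messages. The lemma then says that a decodable message can stop adding to Eve's knowledge only when her knowledge and one fresh measurement nearly determine $X^n$.

### B. Multi-Enrollment Key Agreement

The next theorem is proved in Section VII.

**Theorem 2.** *For every $P_{AY}$, every $m\ge1$, and every joint distribution of the enrollments, $\mathcal K_m$ consists of the nonnegative pairs with*

$$R_{\rm k}\le I(U;Y),\qquad R_{\rm w}\ge I(U;A|Y)$$

*for some $U$ such that $U-A-Y$ form a Markov chain. In particular, the key capacity of each enrollment is $I(A;Y)$.*

This is the region for one enrollment [23]. It is attained with strong secrecy and without any symmetry or positivity assumption.

## IV. Binary Sources and Channels

Let $P_{A|X}$ and $P_{Y|X}$ be binary symmetric channels (BSCs) with crossover probabilities $p,q\in(0,1/2)$. Write $h$ for the binary entropy function and $p*q=p(1-q)+q(1-p)$.

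Suppose first that $\Pr[X=1]=p=q=0.1$, that $R_0=0$, and that $Z$ is constant. The symmetry condition of [11] fails because the source is biased. For one use, the optimal tuple is $(R_{\rm w},R_{\rm s},R_\ell)\approx(0.589,0.589,0.120)$.

Repeating the usual code with independent random binnings fails here. For $k\le m$, exchangeability gives

$$H(A_1,\dots,A_k|A_{k+1},\dots,A_m)\le\frac kmH(A_1,\dots,A_m)\le k\Big(H(A|X)+\frac{H(X)}m\Big).$$

The right side is less than $kH(A|Y)$ once $m\ge4$, so Eve can decode *all* measurements from four messages by the Slepian–Wolf theorem. In contrast, Corollary 1 gives the optimal tuple $(0.589,0.589,0.378)$ under unlimited reuse. Each measurement keeps its single-use equivocation of $I(A;Y)\approx0.091$ bits per symbol.

Suppose next that $X$ is uniform and $P_{Z|X}$ is a BSC with crossover probability $z\le1/2$. Then $P_{Y'|X}$ is a BSC with crossover probability $p*p*q$. For $z\ge p*p*q$, Theorem 1 gives the exact region

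$$R_{\rm w}\ge h(p*q),\qquad R_\ell\ge[h(p*q)-R_0]^+,$$

$$R_{\rm s}\ge[h(p*q)+h(p*z)-h(z)-R_0]^+.$$

If instead $q<z\le p$ and $R_0=0$, one Slepian–Wolf message leaves Eve an equivocation rate of at least $h(p*z)-h(p*q)>0$. By Theorem 1(c), no positive equivocation rate survives unlimited reuse.

## V. Proof for Theorem 1

### A. Achievability Proof for Theorem 1

If $\Delta\le0$, the claimed leakage bounds are trivial and Slepian–Wolf codes suffice. Otherwise, fix $R>0$ and $\epsilon>0$ with $R+\epsilon<R_0+I(A;Y)$. For a large integer $L$, let

$$B=\lceil2^{LR}\rceil,\qquad n=BL.$$

Cut every sequence into $B$ blocks of length $L$, denoted by $X(b)$, $A_j(b)$, $Y(b)$, and $Z(b)$. Take from $K$ disjoint strings $K(1),\dots,K(B)$ of $\lfloor LR_0\rfloor$ bits each.

Choose typical sets [24, Ch. 2] with the following properties:

- There are at most $2^{L(H(A)+\epsilon)}$ typical $A$-blocks, and joint typicality implies typicality.
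- The pair $(A_j(b),Y(b))$ is jointly typical except with probability exponentially small in $L$.
- Independent $A$- and $Y$-blocks are jointly typical with probability at most $2^{-L(I(A;Y)-\epsilon)}$.

The *record* of block $b$ at encoder $j$ is $(A_j(b),K(b))$ if $A_j(b)$ is typical, and a fixed dummy symbol otherwise. The encoder sends

$$W_j=(M_j,C_j),$$

where $M_j$ is the *multiset* of its $B$ records and $C_j$ is a short check word defined next.

**Reliability:** To estimate block $b$, the decoder picks a record in $M_j$ whose second part is $K(b)$ and whose first part is jointly typical with $Y(b)$. If there is none, it guesses. The other records are independent of $(Y(b),K(b))$, so the estimate is wrong with probability at most

$$\Pr[(A_j(b),Y(b))\text{ is not jointly typical}]+B\,2^{-\lfloor LR_0\rfloor}\,2^{-L(I(A;Y)-\epsilon)}\le2^{-\alpha L}$$

for some $\alpha>0$ and all large $L$. By Markov's inequality, at most $t=\lceil B2^{-\alpha L/2}\rceil$ blocks are wrong, except with probability at most $2^{-\alpha L/2}$.

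At most $(B|\mathcal A|^L)^{2t}$ sequences differ from a given sequence in at most $2t$ blocks, counting the sequence itself. With this many colors, a greedy coloring of $\mathcal A^n$ separates any two distinct sequences that differ in at most $2t$ blocks. Let $C_j\in\mathcal C$ be the color of $A_j^n$. The decoder can then correct $t$ wrong blocks, which proves (4).

Moreover, $\log|\mathcal C|=O(tL)$, $tL\le n(2^{-\alpha L/2}+1/B)$, and $\log n=LR+O(\log L)$. Hence, for some $\gamma>0$ and all large $L$,

$$\log|\mathcal C|\le n^{1-2\gamma}.\tag{9}$$

**Communication Rate:** There are $N\le2^{L(H(A)+R_0+\epsilon)}+1$ possible records. The number of possible multisets is

$$\binom{N+B-1}{B}\le\big(e(1+N/B)\big)^B.$$

Since $R<H(A)+R_0$, we obtain

$$\frac1n\log|\mathcal W_j|\le H(A)+R_0-R+\epsilon+o(1).\tag{10}$$

**Privacy and Secrecy Leakage Rates:** Let $T$ denote either $X$ or one of the $A_j$. Define

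$$\mathbf U_b=\big(X(b),K(b),A_1(b),\dots,A_m(b)\big),\qquad\mathbf V_b=\big(T(b),Z(b)\big).$$

Let $O_b$ be the multiset of $\mathbf U_b,\dots,\mathbf U_B$. The single multiset $O_1$ determines *all* of $M_1,\dots,M_m$. Since the pairs $(\mathbf U_b,\mathbf V_b)$ are i.i.d.,

$$I(T^n,Z^n;O_1)\le\sum_{b=1}^BI(\mathbf V_b;O_b,\mathbf U^{b-1},\mathbf V^{b-1})=\sum_{b=1}^BI(\mathbf V_b;O_b).\tag{11}$$

The information density

$$\imath_b=\log\frac{P(\mathbf V_b|\mathbf U_b)}{P(\mathbf V_b)}=\log\frac{P^L_{Z|X}(Z(b)|X(b))}{P^L_{TZ}(T(b),Z(b))}$$

is a sum of $L$ i.i.d. terms. Their mean is $\mu_T=H(T|Z)+I(X;Z)$, and their variance $\sigma_T^2$ does not depend on $m$. With $k=B-b+1$, we have

$$\begin{aligned}
I(\mathbf V_b;O_b)&\overset{(a)}{=}\mathbb E\log\Big(\frac1k\sum_{b'=b}^B\frac{P_{\mathbf V|\mathbf U}(\mathbf V_b|\mathbf U_{b'})}{P_{\mathbf V}(\mathbf V_b)}\Big)\\
&\overset{(b)}{\le}\mathbb E\log\big(1+2^{\imath_b}/k\big)\\
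&\le1+\mathbb E[\imath_b-\log k]^+\\
&\le1+L[\mu_T-R]^++\sigma_T\sqrt L+\log(B/k),
\end{aligned}$$

where (a) holds because, given $O_b$, the element $\mathbf U_b$ is uniform over that multiset. Step (b) is Jensen's inequality applied to the terms $b'\ne b$, each of which has conditional mean one given $(\mathbf U_b,\mathbf V_b)$, as in soft-covering proofs [25].

Since $\sum_{k=1}^B\log(B/k)\le B\log e$, (11) yields, uniformly in $m$,

$$I(T^n,Z^n;O_1)\le n[\mu_T-R]^++B(3+\sigma_T\sqrt L)=n[\mu_T-R]^++o(n).\tag{12}$$

By (9), for all $m\le n^\gamma$,

$$\begin{aligned}
I(T^n;W^m|Z^n)&\le I(T^n,Z^n;O_1)+m\log|\mathcal C|\\
&\le n[H(T|Z)+I(X;Z)-R]^++o(n).
\end{aligned}$$

Letting $L\to\infty$, $\epsilon\to0$, and $R\to R_0+I(A;Y)$ here and in (10) proves part (a). ∎

We remark that all encoders use the same deterministic map, which does not depend on $m$. If the check words are omitted, the leakage bounds hold at one blocklength for all $m$ simultaneously. Each decoder then still recovers all but a vanishing expected fraction of the symbols.

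### B. Converse Proof for Theorem 1

Consider a code for $m$ uses that satisfies (1)–(4) with $\delta\le1/2$. Let

$$\eta=\frac{\log|\mathcal X|+R_0}{m},\qquad\delta'=h(\delta)+\delta\log|\mathcal A|.$$

The $m$ terms $I(X^n,K;W_j|W^{j-1})$ sum to at most $H(X^n,K)$, so one of them is at most $n\eta$. Fix that $j$, and write $G=W^{j-1}$, $W=W_j$, and $A^n=A_j^n$. This choice and Fano's inequality give

$$I(X^n;W|G)\le n\eta,\qquad I(X^n;W|G,K)\le n\eta,\qquad H(A^n|W,K,Y^n)\le n\delta'.\tag{13}$$

Given any value of $K$, the joint distribution has the form required by Lemma 1. Averaging (8) over $K$ gives

$$H(X^n|A^n,G,K)\le n\omega,\qquad\omega=\beta+c(\beta)(\eta+\delta').\tag{14}$$

**Communication Rate:** By (13),

$$n(R_{\rm w}+\delta)\ge I(A^n;W|K,Y^n)\ge n\big(H(A|Y)-\delta'\big).\tag{15}$$

**Privacy and Secrecy Leakage Rates:** Define $\Xi=H(X^n,A^n,K|G,W,Z^n)$. Since $(G,W)$ is part of $W^m$,

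$$n(R_\ell+\delta)\ge nH(X|Z)-\Xi,\qquad n(R_{\rm s}+\delta)\ge nH(A|Z)-\Xi.\tag{16}$$

It remains to bound $\Xi$. Generate $Y'^n$ from $A^n$ through $P_{Y|A}^n$, conditionally independently of everything else. Then

$$\begin{aligned}
H(A^n|G,W,K)&\le H(A^n|W,K,Y'^n)+I(A^n;Y'^n|G,W,K)\\
&\overset{(a)}{\le}n\delta'+H(Y'^n|G)-nH(Y|A)\\
&=n\delta'+nI(A;Y)-I(G;Y'^n),
\end{aligned}\tag{17}$$

where (a) uses (13) and the fact that $(A^n,W,K,Y'^n)$ and $(A^n,W,K,Y^n)$ have the same distribution. The Markov chain $Z^n-X^n-(A^n,K,G,W)$ and (13) give

$$\begin{aligned}
I(X^n,A^n,K;Z^n|G,W)&=nI(X;Z)-I(G;Z^n)-I(W;Z^n|G)\\
&\ge nI(X;Z)-I(G;Z^n)-n\eta.
\end{aligned}\tag{18}$$

Let $V_i=(G,Z^{i-1},Y'_{i+1},\dots,Y'_n)$. Since $G$ is independent of $(Y'^n,Z^n)$ given $X^n$, we have the Markov chain $V_i-X_i-(Y'_i,Z_i)$. Csiszár's sum identity [24, Sec. 2.3] and the independence of the pairs $(Y'_i,Z_i)$ yield

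$$I(G;Z^n)-I(G;Y'^n)=\sum_{i=1}^n\big[I(V_i;Z_i)-I(V_i;Y'_i)\big]\le n\kappa.\tag{19}$$

Combining (14) and (17)–(19), we obtain

$$\begin{aligned}
\Xi&\le H(K)+H(A^n|G,W,K)+H(X^n|A^n,G,K)-I(X^n,A^n,K;Z^n|G,W)\\
&\le n(\Delta+\kappa+\delta'+\eta+\omega).
\end{aligned}$$

Substitute this in (16). For a tuple in $\mathcal R_\infty$, we may let $\delta\to0$, then $m\to\infty$, and then $\beta\to0$. Together with (15), this proves part (b).

Under the assumption of part (c), data processing gives $H(X^n|Z^n,G,K)\le H(X^n|A^n,G,K)$. The Markov chain $A^n-(W,K,X^n)-Y^n$ and (13) give $H(A^n|W,K,X^n)\le n\delta'$. Therefore,

$$\Xi\le H(K)+H(X^n|Z^n,G,K)+H(A^n|W,K,X^n)\le n(R_0+\omega+\delta'),$$

and the same limits prove part (c). ∎

## VI. Proof for Lemma 1

We use three known facts about distributions on finite sets.

**(F1)** *Reverse hypercontractivity* [26], whose use in converse proofs follows [27]. Let $\mu=\prod_i\mu_i$. Let $\mathsf N$ be the Markov operator that resamples each coordinate $i$ from $\mu_i$, independently with probability $\rho\in(0,1)$. For every $f>0$,

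$$\mathbb E_\mu\log\mathsf Nf\ge\frac1\rho\log\mathbb E_\mu f^\rho.$$

**(F2)** *The Gibbs variational formula.* For every real function $\phi$,

$$\log\mathbb E_\mu2^\phi=\max_Q\{\mathbb E_Q\phi-D(Q\|\mu)\}.$$

**(F3)** *Marton's inequality* [28]. Let $\pi$ be a product distribution on $k$ coordinates, and suppose that changing one coordinate changes $\phi$ by at most $\lambda$. For every distribution $\nu$,

$$|\mathbb E_\nu\phi-\mathbb E_\pi\phi|\le\lambda\sqrt{kD(\nu\|\pi)}.$$

In this section, bold letters denote sequences of length $n$, and $A_i$ is the $i$-th symbol of $\mathbf A$. The letter $P$ without a subscript refers to the joint distribution in the lemma. Put

$$\Gamma=I(\mathbf X;W|G)+H(\mathbf A|W,\mathbf Y),$$

$$p_0=\min_{a,x}P(a|x),\qquad\rho=\min\Big\{\frac12,\min_{x,y}P(y|x)\Big\},\qquad s=\frac{\rho}{1+\rho}.$$

Define $d(\mathbf x,\mathbf a)=-\log P(\mathbf a|\mathbf x)$ and

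$$\Psi(g,\mathbf a)=\max_Q\Big\{\sum_{\mathbf x}Q(\mathbf x)d(\mathbf x,\mathbf a)-\frac1sD\big(Q\,\|\,P_{\mathbf X|G=g,\mathbf A=\mathbf a}\big)\Big\}.\tag{20}$$

By (F2),

$$\Psi(g,\mathbf a)=\frac1s\log\frac{\sum_{\mathbf x}P(\mathbf x|g)P(\mathbf a|\mathbf x)^{1-s}}{\sum_{\mathbf x}P(\mathbf x|g)P(\mathbf a|\mathbf x)}.$$

Thus, changing one symbol of $\mathbf a$ changes $\Psi$ by at most $\lambda=(2/s)\log(1/p_0)$.

Choosing the true posterior in (20) gives the average value $nH(A|X)$. Steps 1 and 2 show that no choice improves on this by more than $\Gamma$. Steps 3 and 4 show that remaining uncertainty about $\mathbf X$ permits an improvement linear in $n$.

**Step 1 (Decoding with perturbed side information):** We show that every $\mathcal X^n$-valued $\mathbf X'$ with $\mathbf X'-\mathbf A-W$ satisfies

$$H(\mathbf A|W,\mathbf X')\le H(\mathbf A|W,\mathbf Y)+\frac1\rho D(P_{\mathbf X'\mathbf A}\|P_{\mathbf X\mathbf A}).\tag{21}$$

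Fix $(\mathbf a,w)$ of positive probability. Let $\mu=\prod_iP_{X|A}(\cdot|a_i)$ and $f(\mathbf x)=1/P(\mathbf a|w,\mathbf x)$, which is finite and positive. Since $P(\mathbf a|w,\mathbf x)=P(\mathbf a|w,\mathbf x,\mathbf y)$, Bayes' rule gives

$$\mathbb E[f(\mathbf X)|\mathbf a,w,\mathbf y]=\sum_{\mathbf x}\frac{P(\mathbf x|w,\mathbf y)}{P(\mathbf a|w,\mathbf y)}=\frac1{P(\mathbf a|w,\mathbf y)}.\tag{22}$$

For single letters, $P(x|a,y)\ge\rho P(x|a)$. Hence

$$P(x|a,y)=\rho P(x|a)+(1-\rho)\bar P(x|a,y)$$

for a channel $\bar P$ with $\sum_yP(y|a)\bar P(x|a,y)=P(x|a)$. Given $(\mathbf a,w,\mathbf y)$, we can therefore generate $\mathbf X$ by drawing $\bar{\mathbf X}$ from $\prod_i\bar P(\cdot|a_i,y_i)$ and applying the resampling in (F1). After averaging over $\mathbf Y$, the distribution of $\bar{\mathbf X}$ is $\mu$. Thus,

$$\begin{aligned}
\mathbb E\Big[\log\frac1{P(\mathbf a|w,\mathbf Y)}\,\Big|\,\mathbf a,w\Big]&\overset{(a)}{\ge}\mathbb E_\mu\log\mathsf Nf\overset{(b)}{\ge}\frac1\rho\log\mathbb E_\mu f^\rho\\
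&\overset{(c)}{\ge}\mathbb E[\log f(\mathbf X')|\mathbf a,w]-\frac1\rho D(P_{\mathbf X'|\mathbf A=\mathbf a}\|\mu),
\end{aligned}$$

where (a) follows from (22) and Jensen's inequality, (b) from (F1), and (c) from (F2). Now average over $(\mathbf a,w)$. The mean of $\log f(\mathbf X')$ is a conditional cross entropy, so it is at least $H(\mathbf A|W,\mathbf X')$. This proves (21).

**Step 2 (Upper bound on $\Psi$):** Given $(G,\mathbf A)$, draw $\mathbf X'$ from the maximizer in (20), conditionally independently of everything else. Then $W-\mathbf A-(G,\mathbf X')$ form a Markov chain. Let $J=D(P_{\mathbf X'G\mathbf A}\|P_{\mathbf XG\mathbf A})$, so that

$$\mathbb E\Psi(G,\mathbf A)=\mathbb E\,d(\mathbf X',\mathbf A)-J/s.$$

We have

$$\begin{aligned}
\mathbb E\,d(\mathbf X',\mathbf A)&\overset{(a)}{\le}H(\mathbf A|\mathbf X',G)+J\\
&\le I(\mathbf A;W|\mathbf X',G)+H(\mathbf A|W,\mathbf X')+J\\
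&\overset{(b)}{\le}H(W|G)-H(W|\mathbf A)+H(\mathbf A|W,\mathbf Y)+(1+1/\rho)J\\
&\overset{(c)}{=}I(\mathbf A;W|\mathbf X)+\Gamma+J/s.
\end{aligned}$$

Here (a) follows from the chain rule for divergence and $P(\mathbf a|\mathbf x,g)=P(\mathbf a|\mathbf x)$. Step (b) uses the Markov chain above, (21), and data processing for divergence. Step (c) uses the Markov chain $G-\mathbf X-\mathbf A-W$. Since $I(\mathbf A;W|\mathbf X)\le nH(A|X)$,

$$\mathbb E\Psi(G,\mathbf A)\le nH(A|X)+\Gamma.\tag{23}$$

**Step 3 (Lower bound on $\Psi$):** Fix $\theta\in(0,1)$ and a set $F\subseteq[1:n]$ of size $k\ge1$. Let $\Lambda=(G,\mathbf A_{F^c})$. For $i\in F$, let $\pi_i$ be the conditional distribution of $A_i$ given $\Lambda$. Define

$$\mathrm{TC}(F)=\sum_{i\in F}H(A_i|\Lambda)-H(\mathbf A_F|\Lambda)=\mathbb E\,D\Big(P_{\mathbf A_F|\Lambda}\,\Big\|\,\prod_{i\in F}\pi_i\Big).$$

Form $\mathbf A^*$ from $\mathbf A$ by replacing each $A_i$ with $i\in F$, independently with probability $\theta$, by a fresh sample from $\pi_i$. Given $\Lambda$, this operation preserves $\prod_{i\in F}\pi_i$, so it cannot increase the divergence from that product. Two applications of (F3), followed by Jensen's inequality, give

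$$|\mathbb E\Psi(G,\mathbf A^*)-\mathbb E\Psi(G,\mathbf A)|\le2\lambda\sqrt{k\,\mathrm{TC}(F)}.\tag{24}$$

Given $(\mathbf X,\Lambda)$, the symbols $A_i^*$ with $i\in F$ are independent, with distributions $(1-\theta)P_{A|X}(\cdot|X_i)+\theta\pi_i$. The bound $D\le\chi^2\log e$ therefore gives

$$D(P_{\mathbf XG\mathbf A^*}\|P_{\mathbf XG\mathbf A})\le\theta^2\log e\sum_{i\in F}\mathbb E\,\chi^2\big(\pi_i\|P_{A|X}(\cdot|X_i)\big)\le\frac{2k\theta^2}{p_0}.\tag{25}$$

This cost is quadratic in $\theta$, while the gain is linear:

$$\begin{aligned}
\mathbb E\,d(\mathbf X,\mathbf A^*)-nH(A|X)&=\theta\sum_{i\in F}\Big(\mathbb E\sum_a\pi_i(a)\log\frac1{P(a|X_i)}-H(A|X)\Big)\\
&\ge\theta\sum_{i\in F}\big(H(A_i|\Lambda)-H(A|X)\big)\\
&=\theta\sum_{i\in F}I(X_i;A_i|\Lambda).
\end{aligned}\tag{26}$$

The last step uses the Markov chain $\Lambda-X_i-A_i$. Choosing $Q=P_{\mathbf X|G,\mathbf A^*}$ in (20), and using the chain rule for divergence, shows that

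$$\mathbb E\Psi(G,\mathbf A^*)\ge\mathbb E\,d(\mathbf X,\mathbf A^*)-\frac1sD(P_{\mathbf XG\mathbf A^*}\|P_{\mathbf XG\mathbf A}).$$

Combining this with (23)–(26), we obtain

$$\theta\sum_{i\in F}I(X_i;A_i|G,\mathbf A_{F^c})\le\Gamma+\frac{2k\theta^2}{sp_0}+2\lambda\sqrt{k\,\mathrm{TC}(F)}.\tag{27}$$

**Step 4 (Choice of $F$):** We make $\mathrm{TC}(F)$ small by averaging, in the spirit of the pinning lemma [29]. For a uniformly chosen $k$-subset $F$ and a uniformly chosen $i\in F$, let

$$u_k=\mathbb E_{F,i}\,I(X_i;A_i|G,\mathbf A_{F^c}),\qquad v_k=\frac1k\sum_{r=1}^ku_r.$$

Both lie in $[0,\log|\mathcal A|]$. The chain rule in a random order gives

$$\mathbb E_FH(\mathbf A_F|G,\mathbf A_{F^c})=\sum_{r=1}^k\big(u_r+H(A|X)\big),$$

so $\mathbb E_F\mathrm{TC}(F)=k(u_k-v_k)$.

We claim that for every $\tau\in(0,1)$, some $k\in[1:n]$ satisfies

$$k\ge\tau n,\qquad u_k-v_k\le\zeta(\tau):=\frac{\log|\mathcal A|}{\ln(1/\tau)}.$$

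If $\tau n\le1$, take $k=1$. Otherwise, let $k_0=\lfloor\tau n\rfloor$. The identity $u_k-v_k=(k-1)(v_k-v_{k-1})$ gives

$$\sum_{k=k_0+1}^n\frac{u_k-v_k}{k-1}=v_n-v_{k_0}\le\log|\mathcal A|.$$

Since $\sum_{k=k_0+1}^n1/(k-1)\ge\ln(1/\tau)$, the claim follows. For this $k$, averaging (27) over $F$ yields

$$u_k\le\frac{\Gamma}{\theta\tau n}+\frac{2\theta}{sp_0}+\frac{2\lambda\sqrt{\zeta(\tau)}}{\theta}.\tag{28}$$

Finally, let $I(Q)$ be the mutual information across $P_{A|X}$ for an input distribution $Q$. The rows of this channel are distinct, so $I(Q)=0$ only for point masses. By compactness, there is $c_1=c_1(\beta)<\infty$ such that $H(Q)\le\beta/2+c_1I(Q)$ for all $Q$. Apply this to the posterior of $X_i$ given $(G,\mathbf A_{F^c})$. Since $i$ is uniform on $[1:n]$,

$$\frac1nH(\mathbf X|\mathbf A,G)\le\mathbb E_{F,i}\,H(X_i|G,\mathbf A_{F^c})\le\frac\beta2+c_1u_k.$$

Choose $\theta$ with $2c_1\theta/(sp_0)\le\beta/4$, and then $\tau$ with $2c_1\lambda\sqrt{\zeta(\tau)}/\theta\le\beta/4$. These choices do not depend on $n$, $G$, or $W$. By (28), inequality (8) holds with $c(\beta)=c_1/(\theta\tau)$. ∎

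## VII. Proof for Theorem 2

### A. Achievability Proof for Theorem 2

First take $U=A$. If $I(A;Y)=0$, there is nothing to prove. Otherwise, use the code of Section V-A with $R_0=0$, constant $Z$, $X=(A_1,\dots,A_m)$, and $0<R<I(A;Y)$. Fix a small $\epsilon>0$.

The reliability and storage analyses use only the distribution of $(A_j,Y_j)$. Hence each decoder recovers $A_j^n$, at a storage rate of at most $H(A)-R+\epsilon+o(1)$. For constant $Z$, the proof of (12) uses only that the $\mathbf U_b$ are i.i.d. and determine $T(b)$. It therefore gives

$$H(A_j^n|O_1)\ge nR-o(n).$$

Given $O_1$, the sequence $A_j^n$ is uniform over the distinct rearrangements of its blocks. Let $N_j$ be their number, so that $\mathbb E\log N_j=H(A_j^n|O_1)$. Changing one block changes $\log N_j$ by at most $\log B=O(L)$. McDiarmid's inequality thus gives

$$\Pr[\log N_j<n(R-\epsilon)]\le e^{-\Omega(B)},$$

where $B=\Theta(n/\log n)$. For the check words $C^m=(C_1,\dots,C_m)$, (9) gives

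$$\Pr\big[P(C^m|O_1)<2^{-n\epsilon}\big]\le|\mathcal C|^m2^{-n\epsilon}=2^{-n\epsilon+o(n)}.$$

Consequently, outside a set of values of $(O_1,C^m)$ of probability $o(1/n)$, every conditional probability of $A_j^n$ is at most $2^{-n(R-2\epsilon)}$.

By privacy amplification [30], a random two-universal hash to $r$ bits, applied to a variable of min-entropy at least $t$, has average output entropy at least $r-2^{r-t}/\ln2$. Let $S_j$ be such a hash of $A_j^n$, with $r=\lfloor n(R-3\epsilon)\rfloor$. On average over the hash function,

$$r-H(S_j|O_1,C^m)\le\frac{2^{-n\epsilon}}{\ln2}+r\cdot o(1/n)\longrightarrow0.$$

Fix, for each $j$, a hash function that attains this bound. Since $(O_1,C^m)$ determines $W^m$, the conditions of Definition 2 hold. Letting $\epsilon\to0$ and $R\to I(A;Y)$ shows that $(I(A;Y),H(A|Y))$ is achievable.

Now let $U-A-Y$ be any Markov chain. For every $\epsilon>0$, there are $k$ and a function $f$ on $\mathcal A^k$ such that [31]

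$$H(f(A^k))\le k\big(I(U;A)+\epsilon\big),\qquad I(f(A^k);Y^k)\ge k\big(I(U;Y)-\epsilon\big).$$

Then $H(f(A^k)|Y^k)\le k(I(U;A|Y)+2\epsilon)$. Let every encoder apply this same $f$ to consecutive groups of $k$ symbols. Applying the case already proved to the source $(f(A^k),Y^k)$, and letting $\epsilon\to0$, achieves $(I(U;Y),I(U;A|Y))$.

### B. Converse Proof for Theorem 2

A code for $m$ enrollments is also a code for the first enrollment alone. Hence $\mathcal K_m\subseteq\mathcal K_1$, and $\mathcal K_1$ is the stated region by [23]. ∎
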